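# SNR Fluctuations of the Optimally Regularized Tyler MVDR on Large Linear Arrays, and Its Sharp Gap to Diagonal Loading for Equal-Power Interferers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed regularization parameter $\rho$, the minimum variance distortionless response (MVDR) beamformer built on the regularized Tyler estimator (RTE) has an asymptotically Gaussian signal-to-noise ratio (SNR), and in high dimension it behaves like diagonal loading. This paper asks whether these properties survive when $\rho$ is chosen well. We consider a uniform linear array of $N$ sensors, $q$ interferers of fixed powers and directions, and $n$ compound-Gaussian snapshots. We let $N/n\to c\in(0,\infty)$ along a sequence on which the sidelobe levels at the interferers converge. The limit law of the SNR is derived for deterministic sequences $\rho_N$ bounded away from the lower end of the admissible range. When the limiting sidelobe levels are not all zero, the mean SNR is maximized over this range at $1-\rho$ of exact order $1/N$. There the relative loss has order $1/n$ and a weighted noncentral chi-square limit. If the powers are also equal, the best mean loss of the RTE strictly exceeds that of diagonal loading with known textures, by a factor whose supremum is $1+1/q$. Loading the RTE after it has been computed removes the gap.

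## I. Introduction

The MVDR beamformer needs an estimate of the interference-plus-noise covariance matrix. In impulsive noise, a standard choice is Tyler's estimator [2] or its regularized version, the RTE [3]. The RTE is unaffected by the amplitudes of the snapshots, and its parameter $\rho$ shrinks it towards the identity.

Its asymptotic theory is well developed. The fluctuations for fixed $N$ were obtained in [4]. For $N$ proportional to $n$, Couillet and McKay [5] showed that the RTE is close to a diagonally loaded sample covariance matrix (SCM) of Gaussian data. Couillet, Kammoun and Pascal [6] sharpened this to an error $N^{-1+o(1)}$ for bilinear forms, uniformly in $\rho$ away from its lower limit. Non-asymptotic bounds on the weights of the RTE are given in [7]. These high-dimensional results on the RTE assume a covariance matrix of bounded norm.

Elkhalil, Kammoun, Al-Naffouri and Alouini [1] combined [4], [6] and the analysis of diagonal loading in [8] to obtain two central limit theorems (CLTs) for the output SNR. They treat a fixed $\rho$ and a linear array with $q$ interferers. In their simulations the high-dimensional CLT is inaccurate for $\rho$ near one, which they tentatively attribute to the divergence of the equivalent loading factor.

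This paper asks what the SNR looks like in the model of [1] *at the best value of $\rho$*. That value lies in the range where the CLT was seen to fail. The results above do not reach it, because the covariance matrix has norm of order $N$ and the loss to be measured has order $1/N$. We work with $N$ proportional to $n$, converging sidelobe levels, and deterministic $\rho$ bounded away from its lower limit. Our results are the following.

- We find the limit law of the SNR at every scale of $1-\rho$. It passes from a weighted noncentral chi-square law to a Gamma law, and then becomes Gaussian beyond $1-\rho\asymp N^{-1/4}$.
- Unless all limiting sidelobe levels vanish, the optimal $1-\rho$ has exact order $1/N$. The weights of the RTE then stay random in the limit, so the equivalence with diagonal loading fails.
- We compare the optimal mean losses of the two methods. The worst-case ratio is $1+1/q$ for equal powers, and $3$ for two interferers of arbitrary powers. A simple modification of the RTE attains the loss of diagonal loading.

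Chi-square and beta laws for the SNR loss have a long history with Gaussian data. The Gamma law below is the counterpart of the approximate beta laws of Cheremisin [9] and of Kirsteins and Tufts [10] for strong low-rank interference; see the survey [11]. For fixed $N$ and Gaussian data, a weighted chi-square limit for an efficient parametric beamformer is proved in [12]. The Student weight function that appears in our limit recalls the observation of Kent and Tyler [13] that appending a constant coordinate links Tyler's estimator to the Student one. Here the noise subspace acts as that coordinate.

Section II sets up the model and Section III states the results. Section IV evaluates the limit in an example, and Section V concludes. The proofs are in the appendices.

*Notations:* $(\cdot)^*$ is the conjugate transpose, $\|\cdot\|$ the Euclidean or spectral norm, and $\preceq$ the order on Hermitian matrices. We write $\asymp$ for equality up to bounded positive factors. $\mathrm{Gamma}(q)$ is the law of a sum of $q$ independent standard exponential variables.

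## II. MVDR Filtering with the RTE

### A. Signal Model

As in [1], the array response is $a(\theta)=(e^{\jmath2\pi m\theta})_{m=0}^{N-1}$ and the steering vector is $s_0=a(\theta_0)$. With the thermal noise power normalized to one, the covariance matrix is
$$\Sigma_N=I_N+\sum_{j=1}^q p_j\,a(\theta_j)a(\theta_j)^*.$$
The training snapshots are $x_i=\sqrt{\tau_i}\,z_i$, $i=1,\dots,n$. The $z_i$ are independent $\mathcal{CN}(0,\Sigma_N)$ vectors, and the textures $\tau_i>0$ are arbitrary. The following assumption holds throughout.

**Assumption 1.** The integer $q\ge1$, the powers $p_j>0$ and the directions $\theta_0,\dots,\theta_q$, distinct modulo one, are fixed. Moreover $c_N=N/n\to c\in(0,\infty)$, and
$$\frac{p_j}{c_N}|a(\theta_j)^*s_0|^2=\frac{p_j}{c_N}\,\frac{\sin^2\pi N(\theta_j-\theta_0)}{\sin^2\pi(\theta_j-\theta_0)}\longrightarrow h_j .$$

These sidelobe levels are bounded, so the last condition only selects a subsequence. If $1,\theta_1-\theta_0,\dots,\theta_q-\theta_0$ are rationally independent, Kronecker's theorem shows that every vector with $0\le h_j\le p_j/c$ occurs as a limit. We set $H=\sum_jh_j$.

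### B. The Beamformer and Its Loss

For $\rho\in(\max(0,1-n/N),1]$, the RTE is the almost surely unique positive definite solution [3] of
$$\widehat C_N(\rho)=\frac{1-\rho}{n}\sum_{i=1}^n\frac{x_ix_i^*}{\frac1Nx_i^*\widehat C_N^{-1}(\rho)x_i}+\rho I_N. \tag{1}$$
Following [5], [6], we fix any $\rho_0\in(\max(0,1-1/c),1)$ and take $\rho\in[\rho_0,1]$.

The MVDR filter built on a matrix $C$ has output SNR
$$\mathrm{SNR}(C)=\frac{(s_0^*C^{-1}s_0)^2}{s_0^*C^{-1}\Sigma_NC^{-1}s_0}.$$
We study the scaled relative loss
$$D_N(C)=n\left(1-\frac{\mathrm{SNR}(C)}{\mathrm{SNR}(\Sigma_N)}\right)\in[0,n],$$
and write $D_N(\rho)$ for $D_N(\widehat C_N(\rho))$. The benchmark is diagonal loading with known textures, that is, $\widehat S_N+\alpha I_N$ with $\widehat S_N=\frac1n\sum_iz_iz_i^*$.

## III. Asymptotic Behaviour of the SNR Loss

### A. Fluctuations at Every Scale of $1-\rho$

The limit is described by $q$ scalar equations. Let $X_1,\dots,X_q$ be independent standard exponential variables. For $k\ge0$, consider
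$$\frac1{t_j}=\frac1{p_j}+k\,\mathbb E[X_jd],\qquad d=\frac1{1+\sum_lt_lX_l}, \tag{2}$$
and define
$$y_j=1-\frac{t_j}{p_j}=k\,t_j\mathbb E[X_jd],\qquad \kappa_j=\frac{\mathbb E[X_jd^2]}{(\mathbb E[X_jd])^2}.$$

**Lemma 1.** *System (2) has a unique positive solution. It is continuous in $k$, and $t_j\asymp1/(1+k)$. Moreover $\kappa_j>1$, and $\kappa_j=1+O(k^{-2})$ as $k\to\infty$.*

We accordingly put $y_j=\kappa_j=1$ at $k=\infty$. Let $g_1,\dots,g_q\sim\mathcal{CN}(0,1)$ and $g_0\sim\mathcal N(0,1)$ be independent, and set
$$Z(k)=\sum_{j=1}^q\left|(1-y_j)\sqrt{h_j}+y_j\sqrt{\kappa_j}\,g_j\right|^2.$$
Thus $y_j$ is the fraction of the $j$th sidelobe amplitude that the filter cancels, and $\kappa_j$ is the variance inflation caused by the weights of the RTE. Finally, with $\varepsilon_N=1-\rho_N$, let
$$\sigma_N^2=N\varepsilon_N^4\,\frac{(1-c_N\varepsilon_N)^2+c_N\rho_N^2}{1-c_N\varepsilon_N^2}\asymp N\varepsilon_N^4.$$

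**Theorem 1.** *Under Assumption 1, let $\rho_N\in[\rho_0,1]$ be deterministic, with $N\varepsilon_N\to k\in[0,\infty]$ and $\sigma_N\to\sigma\in[0,\infty]$.*

*(i) If $\sigma<\infty$, then*
$$D_N(\rho_N)-N\varepsilon_N^2\xrightarrow{d}Z(k)+\sigma g_0.$$

*(ii) If $\sigma=\infty$, then*
$$\sigma_N^{-1}\left(D_N(\rho_N)-N\varepsilon_N^2\right)\xrightarrow{d}\mathcal N(0,1).$$

*Proof:* Lemma 1 and the theorem are proved in Appendix A. ∎

Every sequence in $[\rho_0,1]$ has a subsequence of this kind. Table I lists the main cases.

**Table I.** Limit laws of the centered loss.

| Size of $1-\rho$ | Limit |
|---|---|
| $k/N$ | $Z(k)$ |
| between $N^{-1}$ and $N^{-1/4}$ | $\mathrm{Gamma}(q)$ |
| of order $N^{-1/4}$ | $\mathrm{Gamma}(q)$ plus an independent Gaussian |
| much larger than $N^{-1/4}$ | Gaussian, after division by $\sigma_N$ |

For $k>0$, the variable $Z(k)$ is nonnegative and nondegenerate. By Cramér's decomposition theorem, the limit in (i) is then not Gaussian. Hence, if $\liminf N\varepsilon_N>0$, the SNR obeys a CLT under some affine normalization if and only if $N^{1/4}\varepsilon_N\to\infty$. For fixed $\rho<1$, part (ii) gives a closed-form version of the high-dimensional CLT in [1].

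### B. Optimal Regularization

Define
$$L(k)=\mathbb EZ(k)=\sum_j\left[h_j(1-y_j)^2+\kappa_jy_j^2\right],\qquad L^\circ(k)=\sum_j\frac{h_j+k^2p_j^2}{(1+kp_j)^2},$$
and let $L_\star$ and $L_\star^\circ$ be their infima over $k\ge0$.

**Theorem 2.** *Under Assumption 1, both infima are attained and are smaller than $q$. Furthermore:*

*(i) We have $\inf_{\rho\in[\rho_0,1]}\mathbb ED_N(\rho)\to L_\star$. If a deterministic sequence $\rho_N\in[\rho_0,1]$ satisfies $\mathbb ED_N(\rho_N)\to L_\star$, then $N(1-\rho_N)$ is bounded and its limit points minimize $L$. They are positive when $H>0$.*

*(ii) For every $\alpha_0>0$, we have $\inf_{\alpha\ge\alpha_0}\mathbb ED_N(\widehat S_N+\alpha I_N)\to L_\star^\circ$.*

*(iii) For every fixed $k\ge0$, the estimator*
$$\widetilde C_N(k)=I_N+\frac kN\,\frac{1-c_N(1-\rho_0)}{1-\rho_0}\,\widehat C_N(\rho_0)$$
*satisfies $\mathbb ED_N(\widetilde C_N(k))\to L^\circ(k)$.*

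*Proof:* The proof is given in Appendix B. ∎

The estimator in (iii) does not depend on the textures, so the benchmark $L_\star^\circ$ is attainable without knowing them. All tunings here are deterministic and may depend on the true parameters.

### C. Comparison with Diagonal Loading

**Theorem 3.** *Let $H>0$.*

*(i) If $p_1=\dots=p_q=p$, then $L^\circ_\star=qH/(q+H)$ and*
$$1<\frac{L_\star}{L_\star^\circ}<1+\frac1q.$$
*The ratio tends to $1+1/q$ when $H=q^2$ and $p\to\infty$.*

*(ii) For arbitrary powers, $L_\star<(q+1)L^\circ_\star$. The constant $q+1$ is best possible for $q=1$ and $q=2$.*

*(iii) For arbitrary powers and every $q$, $L_\star\le L_\star^\circ+15$.*

*Proof:* The proof is given in Appendix C. ∎

These ratios compare losses of order $1/n$; both optimally tuned filters attain the optimal SNR to first order. The constant in (iii) is not optimized. We do not determine the worst-case ratio for three or more unequal powers.

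## IV. Numerical Results

We evaluate the limiting formulas for one interferer; no simulation is involved. With $J_t=\int_0^\infty e^{-u}(u+1/t)^{-1}du$, integration by parts gives
$$y=1-\frac tp,\qquad k=\frac{y}{1-J_t/t},\qquad \kappa=\frac{(1+1/t)J_t-1}{(1-J_t/t)^2}.$$
Table II uses $p=10$, the interference power chosen in [1].

**Table II.** Limiting mean loss of the RTE for $q=1$ and $p=10$.

| $t$ | $k$ | $\kappa$ | $L(k)$, $h=1$ | $L(k)$, $h=4$ |
|---|---|---|---|---|
| 10 | 0 | 1.91 | 1 | 4 |
| 6 | 0.55 | 1.68 | 0.629 | 1.709 |
| 5 | 0.71 | 1.61 | 0.653 | 1.403 |
| 2 | 1.49 | 1.33 | 0.888 | 1.008 |
| 1 | 2.23 | 1.18 | 0.968 | 0.998 |
| 0.2 | 6.63 | 1.03 | 0.990 | 0.991 |
| 0 | $\infty$ | 1 | 1 | 1 |

- For $h=1$, the smallest tabulated loss is $0.629$, against $L_\star^\circ=0.5$. Partial cancellation is useful, but it comes with a large $\kappa$.
- For $h=4$, it is $0.991$, against $L_\star^\circ=0.8$. The variance inflation removes almost all the benefit of partial cancellation.

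The experiment of [1] with $N=4$ and $\rho=0.9$ has $N(1-\rho)=0.4$. Its poor Gaussian fit is consistent with Theorem 1, although that array is too small for a quantitative comparison.

## V. Conclusion

For a large uniform linear array with finitely many fixed interferers, we have derived the limit law of the SNR of the RTE beamformer throughout $[\rho_0,1]$. When $H>0$, the best deterministic regularization lies at distance of order $1/N$ from one, where the fluctuations are not Gaussian. For equal powers the RTE is then strictly worse than diagonal loading, by a factor that can approach $1+1/q$. Computing the RTE at a fixed $\rho$ and loading it afterwards recovers the benchmark.

## Appendix A: Proof of Theorem 1

### 1) Proof of Lemma 1

With $t_j=e^{u_j}$, system (2) describes the critical points of
$$\sum_j\left(e^{u_j}/p_j-u_j\right)+k\,\mathbb E\log\Big(1+\sum_je^{u_j}X_j\Big).$$
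This function is coercive and has a positive definite Hessian. Existence, uniqueness and continuity follow.

Since $t_j\le p_j$, the quantity $\mathbb E[X_jd]$ lies between a positive constant and $1$. Hence $t_j\asymp1/(1+k)$. Under the probability measure with density $X_j$, the number $\kappa_j-1$ is the variance of $d$ divided by its squared mean. It is therefore positive, and it is $O(k^{-2})$ because $0\le1-d\le\sum_lt_lX_l$. ∎

### 2) Coordinates and standard estimates

An event holds *with overwhelming probability* if its complement has probability $O(N^{-B})$ for every $B$. We write $U\lesssim V$ if $|U|\le CV$ with overwhelming probability for some constant $C$. We write $U\prec V$, or $U=O_\prec(V)$, if $U\lesssim N^aV$ for every $a>0$. All bounds are uniform in $\rho$ and in the sample index.

For $\rho=1$ we have $\widehat C_N=I$, and directly $D_N\to H=Z(0)$. So assume $\rho<1$. In this appendix we drop the index $N$ and write
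$$\varepsilon=1-\rho,\qquad k=N\varepsilon,\qquad\eta=c_N\varepsilon,\qquad w=\frac{\varepsilon}{\rho(1-\eta)}.$$
Both $\rho$ and $1-\eta$ are bounded away from zero, so $w\asymp\varepsilon$. The textures cancel in (1), and we take $x_i=z_i$.

Let $A=[a(\theta_1),\dots,a(\theta_q)]$, $P=\mathrm{diag}(p_j)$ and $b=A^*s_0$. Then $A^*A=NI+O(1)$ and $b=O(1)$. Complete the columns of $A(A^*A)^{-1/2}$ to an orthonormal basis. In this basis, with blocks of sizes $q$ and $N-q$,
$$\Sigma_N=\begin{pmatrix}N\Lambda&0\\0&I\end{pmatrix},\qquad x_i=\begin{pmatrix}\sqrt N\xi_i\\e_i\end{pmatrix},\qquad s:=\frac{s_0}{\sqrt N}=\begin{pmatrix}s_1\\s_2\end{pmatrix}.$$
Here $\Lambda=P+O(1/N)$ and $s_1=b/N+O(N^{-2})$. The vectors $\xi_i\sim\mathcal{CN}(0,\Lambda)$ and $e_i\sim\mathcal{CN}(0,I)$ are independent. Put $\Xi=[\xi_1,\dots,\xi_n]$, $E=[e_1,\dots,e_n]$ and $S=EE^*/n$.

We use the following standard facts.

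- We have $\|\Xi\|,\|E\|\lesssim\sqrt n$. With overwhelming probability the spectrum of $S$ lies in $\mathcal I=[0,(1+\sqrt c)^2+1]$.
- An average of $n$ i.i.d. variables with bounded moments of every order is within $O_\prec(n^{-1/2})$ of its mean.
- If $B$ is a deterministic $m\times m$ matrix with $\|B\|\le1$, then $u^*Bu-\operatorname{tr}B\prec\sqrt m$ for $m\asymp N$. Here $u$ is either standard Gaussian or uniform on the sphere of radius $\sqrt m$.

Let $\nu$ be the Marchenko–Pastur law with ratio $c_N$. Suppose that $f$, which may depend on $N$, is analytic and uniformly bounded on a fixed complex neighbourhood of $\mathcal I$. Then
$$\operatorname{tr}f(S)-N\int f\,d\nu\prec1. \tag{3}$$
Indeed, the left side is tight by [14, Theorem 1.1 and Lemma 1.1] and Cauchy's formula. It is within $O_\prec(1)$ of its median by Gaussian concentration [15]. By interlacing, deleting boundedly many rows or columns of $E$ changes it by $O(1)$.

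We need some integrals against $\nu$. Define $\Delta=1-c_N\varepsilon^2$, $\beta=1/\Delta-1$, and
$$G(\lambda)=\frac1{\rho(1+w\lambda)},\qquad\psi(\lambda)=\frac{1-G(\lambda)}\varepsilon=\frac{\lambda-1+\eta}{\rho(1-\eta)+\varepsilon\lambda},\qquad\chi=\psi^2+\frac{2\beta}\varepsilon\psi-\frac\beta{\varepsilon^2}.$$
These functions and their powers satisfy the hypothesis of (3).

By the Marchenko–Pastur equation, $m(\zeta)=\int G/(1+\zeta G)\,d\nu$ is the unique positive root of
$$\frac1m=\zeta+\rho+\frac{\rho w}{1+c_N\rho wm}.$$
With $u=1-m$, this reads
$$\zeta=\frac u{1-u}-\frac{\varepsilon\eta u}{1-\eta u}=\sum_{r\ge1}B_ru^r,\qquad B_r=1-\varepsilon\eta^r.$$
Thus $m(0)=1$ and $B_1=\Delta$. Inverting the series gives
$$\int G\,d\nu=1,\quad\int G^2d\nu=\frac1{B_1},\quad\int G^3d\nu=\frac{B_2}{B_1^3},\quad\int G^4d\nu=\frac{2B_2^2-B_1B_3}{B_1^5}.$$
Since $\varepsilon^2\chi=G^2-(2G-1)/\Delta$, we obtain $\int\psi\,d\nu=\int\chi\,d\nu=0$ and
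$$\Delta^4\varepsilon^4\int\chi^2d\nu=\frac{2(B_1-B_2)^2}{B_1}+2B_1-B_1^2-B_3=\frac{c_N^2\sigma_N^2}N. \tag{4}$$

### 3) First ingredient: the weights of the RTE

For nonnegative weights $\omega$, put $T(\omega)=\frac1n\sum_i\omega_ix_ix_i^*$ and $R=(I+T)^{-1}$.

**Lemma 2.** *Suppose that $\varepsilon/(1+\|\xi_i\|^2)\lesssim\omega_i\lesssim\varepsilon$ for all $i$, except that one weight may be zero. Then*
$$\|T_{22}\|\lesssim\varepsilon,\qquad\|R_{11}\|\lesssim\frac1{1+k},\qquad\|R_{12}\|\lesssim N^{-1/2},$$
$$\frac{T_{11}}{1+\|T_{22}\|}\preceq R_{11}^{-1}-I\preceq T_{11}. \tag{5}$$
*Moreover, $R_{22}-(I+T_{22})^{-1}$ has rank at most $q$ and norm $\lesssim\varepsilon$.*

*Proof:* Let $\Omega=\mathrm{diag}(\omega_i)$. We have $T_{22}=E\Omega E^*/n$ and $T_{12}=\sqrt N\,\Xi\Omega E^*/n$. Hence $\|T_{22}\|\lesssim\varepsilon$ and $\|T_{12}\|\lesssim\varepsilon\sqrt N$. The Schur complement formula gives
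$$R_{11}^{-1}-I=\frac Nn\,\Xi\Omega^{1/2}\left(I+\Omega^{1/2}E^*E\Omega^{1/2}/n\right)^{-1}\Omega^{1/2}\Xi^*,$$
which implies (5). The average of $\xi_i\xi_i^*/(1+\|\xi_i\|^2)$ concentrates around a positive definite matrix. So the least eigenvalue of $T_{11}$ is $\gtrsim k$, and the bound on $R_{11}$ follows. The remaining claims follow from
$$R_{12}=-R_{11}T_{12}(I+T_{22})^{-1},$$
$$R_{22}-(I+T_{22})^{-1}=(I+T_{22})^{-1}T_{21}R_{11}T_{12}(I+T_{22})^{-1}.\qquad∎$$

By (1), $\widehat C_N/\rho=I+T(\omega)$, where $\omega_ix_i^*Rx_i/n=\eta$ for every $i$. Summing over $i$ gives $\operatorname{tr}(I-R)=k$, that is,
$$\operatorname{tr}\widehat C_N^{-1}=N. \tag{6}$$
Let $T_{(i)}$ denote $T$ without its $i$th term. By the Sherman–Morrison formula,
$$\frac{\omega_i}N\,x_i^*\left(I+T_{(i)}(\omega)\right)^{-1}x_i=\rho w. \tag{7}$$
With $t$ solving (2), define
$$M=\mathrm{diag}(p_j/t_j)\succeq I,\qquad d_i=(1+\xi_i^*M^{-1}\xi_i)^{-1}.$$
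Since $\Lambda=P+O(1/N)$, for $r=1,2$ we have
$$\mathbb E[d_i^r\xi_i\xi_i^*]=\mathrm{diag}\left(p_j\mathbb E[X_jd^r]\right)+O(1/N). \tag{8}$$

**Lemma 3.** *The weights of the RTE satisfy $\omega_i=wd_i\left(1+O_\prec(N^{-1/2})\right)$.*

*Proof:* Put $\bar\omega_i=wd_i$ if $k\le\sqrt N$, and $\bar\omega_i=w$ otherwise. In the second case $d_i=1+O_\prec(N^{-1/2})$. It therefore suffices to compare $\omega$ with $\bar\omega$. Let
$$f_i(\zeta)=\frac1Nx_i^*(\zeta I+\bar T)^{-1}x_i,\qquad\bar T=T_{(i)}(\bar\omega),\qquad\bar R=(I+\bar T)^{-1}.$$
The matrix $\bar T$ is independent of $x_i$. Lemma 2 and concentration of quadratic forms give
$$f_i(1)=\xi_i^*\bar R_{11}\xi_i+\frac1N\operatorname{tr}(I+\bar T_{22})^{-1}+O_\prec(N^{-1/2}).$$

If $k\le\sqrt N$, both $\rho$ and the trace term are $1+O_\prec(N^{-1/2})$. By (2), (5) and (8), $\bar R_{11}^{-1}=M+O_\prec(kN^{-1/2})$. Hence $f_i(1)=1/d_i+O_\prec(N^{-1/2})$.

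If $k>\sqrt N$, the first term is $O_\prec(N^{-1/2})$. The trace term is $\rho+O_\prec(1/N)$, by (3) and $\int G\,d\nu=1$. In both cases,
$$\frac1{f_i(1)}=\frac{\bar\omega_i}{\rho w}+O_\prec(N^{-1/2}). \tag{9}$$

We now use an extremal-index argument, as in [5], [6]. By Cauchy–Schwarz, $(1/f_i)'(\zeta)\ge N/\|x_i\|^2$. Also $\max_i\|x_i\|^2/N\prec1$.

Let $r=\max_l\omega_l/\bar\omega_l$ be attained at $i$. Then $T_{(i)}(\omega)\preceq r\bar T$, so (7) gives $\rho w\ge\bar\omega_if_i(1/r)$. If $r>1$, it follows from (9) that
$$\left(1-\frac1r\right)\frac N{\|x_i\|^2}\le\frac1{f_i(1)}-\frac1{f_i(1/r)}\le\frac1{f_i(1)}-\frac{\bar\omega_i}{\rho w}\prec N^{-1/2}.$$
Thus $(r-1)_+\prec N^{-1/2}$. At an index attaining the minimum ratio $r'$, the inequality from (7) is reversed. The same argument gives $(1/r'-1)_+\prec N^{-1/2}$. ∎

In particular, Lemma 2 applies to the RTE.

### 4) Second ingredient: the noise block

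Set
$$Y=I-\widehat C_N^{-1}=I-R/\rho,\qquad Q=Y_{22}^2+2\beta Y_{22}-\beta I.$$

**Lemma 4.** *We have $\|Y_{22}\|\lesssim\varepsilon$, $\operatorname{tr}Y_{22}\prec1$, $\|Q\|\lesssim\varepsilon^2$ and $\operatorname{tr}Q=o_P(1+\sigma_N)$. If $k\ge N^{1/3}$, then also*
$$\Delta^4\operatorname{tr}Q^2=c_N^2\sigma_N^2(1+o_P(1)).$$

*Proof:* Write $\omega_i=w(1+\delta_i)$ and $S_\delta=\frac1n\sum_i(1+\delta_i)e_ie_i^*$. By Lemma 2, both
$$Y_{22}/\varepsilon-\psi(S_\delta)\qquad\text{and}\qquad Q/\varepsilon^2-\chi(S_\delta) \tag{10}$$
have bounded rank and norm $\lesssim1$. This gives the two norm bounds. By (6), $\operatorname{tr}Y_{22}=-\operatorname{tr}Y_{11}=O(1)$. If $k<N^{1/3}$, then $\operatorname{tr}Q\lesssim N\varepsilon^2\to0$ and the proof is complete.

Suppose now that $k\ge N^{1/3}$. Lemma 3 gives $\max_i|\delta_i|\prec N^{-1/2}+1/k$, so $\|S_\delta-S\|^2\prec1/k$. For $f\in\{\psi,\chi\}$, Taylor's formula and (3) yield
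$$\frac1N\operatorname{tr}f(S_\delta)=\frac1n\sum_i\delta_i\,\frac{e_i^*f'(S)e_i}N+O_\prec(1/k).$$
The matrix $E^*f'(S)E/N$ has norm $\lesssim1$, and its law is invariant under unitary conjugation. Its diagonal entries are therefore within $O_\prec(N^{-1/2})$ of their average, which is $\frac1N\operatorname{tr}Sf'(S)$. With $\bar\delta=\frac1n\sum_i\delta_i$, we get
$$\frac1N\operatorname{tr}f(S_\delta)=\bar\delta\,\frac1N\operatorname{tr}Sf'(S)+O_\prec(1/k). \tag{11}$$

Take $f=\psi$. The left side is $O_\prec(1/k)$, by (10) and $\operatorname{tr}Y_{22}\prec1$. The derivative $\psi'(\lambda)=(1-\eta)/(\rho(1-\eta)+\varepsilon\lambda)^2$ is bounded below on $\mathcal I$, so the coefficient of $\bar\delta$ is $\gtrsim1$. Hence $\bar\delta\prec1/k$.

Taking $f=\chi$ in (11) now gives $\operatorname{tr}Q\prec\varepsilon^2N/k=\varepsilon$. This is $o_P(1+\sigma_N)$, because $\varepsilon\le N^{-1/4}(1+\varepsilon^2\sqrt N)$. The last claim follows from (10), $\|S_\delta-S\|=o_P(1)$, (3) and (4). ∎

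### 5) Expansion of the SNR

For every unitary $V$, the matrix $\mathrm{diag}(I_q,V)$ commutes with $\Sigma_N$ and preserves the law of the data. The RTE is unitarily equivariant. Hence the law of $D_N$ is unchanged if we take
$$s_2=\|s_2\|\,v,\qquad v=\gamma/\|\gamma\|,$$
where $\gamma\sim\mathcal{CN}(0,I_{N-q})$ is independent of the data. Define
$$\phi_1=s^*Ys,\qquad\phi_2=s^*Y^2s,\qquad\ell=s^*\widehat C_N^{-1}(\Sigma_N-I)\widehat C_N^{-1}s.$$
Both $\|s_2\|^2$ and $s^*\Sigma_N^{-1}s$ equal $1-O(N^{-2})$. Therefore
$$\frac{D_N}n=1-\frac{(1-\phi_1)^2}{1-2\phi_1+\phi_2+\ell}+O(N^{-2}). \tag{12}$$

The block $Y_{12}$ has $q$ rows and norm $\lesssim N^{-1/2}$, so $\|Y_{12}v\|=O_P(1/N)$. Together with $s_1=O(1/N)$, this gives
$$\phi_r=v^*Y_{22}^rv+O_P(N^{-3/2}),\qquad r=1,2.$$
For Hermitian $B$, the form $v^*Bv$ has mean $\operatorname{tr}B/(N-q)$ and variance $O(\|B\|^2/N)$. Lemma 4 thus gives
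$$\phi_1=O_P\left(N^{-3/4}+\varepsilon N^{-1/2}\right),\qquad v^*Qv=O_P\left((1+\sigma_N)/N\right).$$
Also $\phi_2-\beta+2\beta\phi_1=v^*Qv+O_P(N^{-3/2})$.

Next, $\ell=\rho^{-2}(Rs)_1^*(N\Lambda-I)(Rs)_1$. Hence
$$n\ell=\rho^{-2}\left\|P^{1/2}\left(c_N^{-1/2}R_{11}b+\sqrt n\,R_{12}\gamma\right)\right\|^2+o_P(1), \tag{13}$$
which is $O_P(1)$ by Lemma 2.

We expand (12) at $(\phi_1,\phi_2,\ell)=(0,\beta,0)$. The constant term is $1-\Delta=c_N\varepsilon^2$. The linear term is $\Delta^2(\ell+\phi_2-\beta+2\beta\phi_1)$. By the bounds above, $n$ times the quadratic remainder is $O_P(N^{-1/2}+\varepsilon^2)$. Consequently,
$$D_N=N\varepsilon^2+\Delta^2n\ell+\frac{\Delta^2}{c_N}\gamma^*Q\gamma+o_P(1+\sigma_N). \tag{14}$$

### 6) Identification of the limit

*The interference term.* Suppose that $\varepsilon\to0$. Lemma 3, (2), (5) and (8) give $R_{11}^{-1}=M+o_P(k)$. Hence $MR_{11}\to I$ in probability.

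Let $K=\mathrm{diag}(d_i)$. Since $\|\Omega/\varepsilon-K\|=o_P(1)$,
$$\frac{\sqrt n}kT_{12}=\frac{\Xi KE^*}{\sqrt{Nn}}+o_P(1).$$
Given $\Xi$, the $N-q$ columns of $\Xi KE^*/\sqrt n$ are independent $\mathcal{CN}(0,\Xi K^2\Xi^*/n)$ vectors. The law of large numbers and (8) give
$$\frac n{k^2}T_{12}T_{21}=\mathrm{diag}\left(p_j\mathbb E[X_jd^2]\right)+o_P(1).$$
Now $\|T_{22}\|=o_P(1)$ and $kM^{-1}$ is bounded. The formula for $R_{12}$ in Lemma 2 therefore yields
$$R_{11}=\mathrm{diag}(1-y_j)+o_P(1),\qquad nR_{12}R_{12}^*=\mathrm{diag}\left(\kappa_jy_j^2/p_j\right)+o_P(1).$$
Given the data, $\sqrt nR_{12}\gamma$ is circular Gaussian with covariance $nR_{12}R_{12}^*$. By (13), the conditional law of $n\ell$ converges in probability to that of $Z(\lim N\varepsilon_N)$. The phases of the $b_j$ play no role, by circular symmetry.

*The noise term.* If $k<N^{1/3}$, both $\gamma^*Q\gamma$ and $\sigma_N$ tend to zero. Otherwise, let $\Pi$ be the orthogonal projector onto the range of $R_{12}^*$, and set $Q'=(I-\Pi)Q(I-\Pi)$. The matrix $Q-Q'$ has rank at most $2q$ and norm $\lesssim\varepsilon^2$. Hence $\gamma^*(Q-Q')\gamma=O_P(\varepsilon^2)$, and the conclusions of Lemma 4 for $Q$ also hold for $Q'$.

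Given the data, $\gamma^*Q'\gamma$ is independent of $R_{12}\gamma$. It is a weighted sum of independent exponential variables, with mean $\operatorname{tr}Q'$ and variance $\operatorname{tr}Q'^2$. Since $\|Q'\|^2/\operatorname{tr}Q'^2=O_P(1/N)$, Lyapunov's theorem applies conditionally and gives
$$\frac{\Delta^2}{c_N\sigma_N}\left(\gamma^*Q'\gamma-\operatorname{tr}Q'\right)\xrightarrow d\mathcal N(0,1).$$

If $\sigma<\infty$, then $\varepsilon\to0$ and $\Delta\to1$. The two conditional limits, their conditional independence and (14) prove (i). If $\sigma=\infty$, then $n\ell=O_P(1)$ is negligible in (14), which proves (ii). ∎

## Appendix B: Proof of Theorem 2

By Lemma 1, $L$ is continuous on $[0,\infty]$, with $L(0)=H$ and $L(\infty)=q$. As $k\to\infty$,
$$L(k)=q-2\sum_jt_j/p_j+O(k^{-2}),\qquad t_j\asymp1/k.$$
As $k\to0$,
$$L(k)=H-2\sum_jh_jy_j+O(k^2),\qquad y_j\asymp k.$$
Thus $L_\star<q$, and it is attained at a finite $k$. If $H>0$, then $L_\star<H$ and every minimizer is positive. The same argument applies to $L^\circ$.

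**Part (i).** We first show that $\mathbb ED_N(1-k/N)\to L(k)$ for fixed $k$. Use the randomized steering vector of Appendix A, and work on the event, depending only on the data, on which the bounds of Lemma 2 hold. There $\|Y_{22}\|=O(1/N)$, so
$$\phi_1=O(1/N),\qquad\phi_2+\ell=O\left(1/N+N\|R_{12}v\|^2\right).$$
By (12), $D_N\le C(1+N^2\|R_{12}v\|^2)$. The conditional expectation of $\|R_{12}v\|^4$ is $O(\|R_{12}\|^4/N^2)=O(N^{-4})$. Outside this event, whose probability is overwhelming, $D_N\le n$. Hence $\mathbb ED_N^2$ is bounded, and Theorem 1 gives convergence of the mean. In particular,
$$\limsup_N\ \inf_{\rho\in[\rho_0,1]}\mathbb ED_N(\rho)\le L_\star.$$

Conversely, take any sequence $\rho_N$ and pass to a subsequence as in Theorem 1. If $\sigma=0$, then $D_N\ge(D_N-N\varepsilon_N^2)_+$, and Fatou's lemma gives $\liminf\mathbb ED_N\ge L(k)$. This includes the case $k=\infty$. If $\sigma>0$, then $N\varepsilon_N^2/(1+\sigma_N)\to\infty$, so $D_N\to\infty$ in probability. These bounds and the properties of $L$ prove (i).

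**Part (ii).** Choose $\rho_0$ close enough to its lower limit that, for large $N$, every $\alpha\ge\alpha_0$ equals $1/w$ for some $\rho\in[\rho_0,1)$. The SNR is invariant under scaling, so we may use $\rho(I+w\widehat S_N)$ in place of $\widehat C_N$.

Appendix A then applies with $\omega_i=w$, $d\equiv d_i\equiv1$, $\delta_i=0$ and $M=I+kP$. Lemma 3 is immediate. Identity (6) was used only to obtain $\operatorname{tr}Y_{22}\prec1$, which now follows from (3), (10) and $\int\psi\,d\nu=0$. So Theorem 1 holds with
$$y_j^\circ(k)=\frac{kp_j}{1+kp_j},\qquad\kappa_j=1.$$
The corresponding mean is $L^\circ(k)$, and the proof of (i) gives (ii).

**Part (iii).** The case $k=0$ is immediate. For $k>0$, Lemma 3 at $\rho_0$ shows that $\widetilde C_N(k)$ is proportional to $I+T(\omega)$, with
$$\omega_i=\frac kN\left(1+O_\prec(N^{-1/2})\right).$$
This estimator is unitarily equivariant. Put $\varepsilon=k/N$ and $Y=I-R/(1-\varepsilon)$. Lemma 2 gives $\|Y_{22}\|\lesssim1/N$, which implies the conclusions of Lemma 4 without using (6). Steps 5 and 6 of Appendix A and the moment bound above therefore apply with $d\equiv1$ and $M=I+kP$. The limiting mean is $L^\circ(k)$. ∎

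## Appendix C: Proof of Theorem 3

We use three observations. First, for $a,b>0$,
$$\min_y\left[a(1-y)^2+by^2\right]=(1/a+1/b)^{-1}. \tag{15}$$

Second, let $W=\sum_lt_lX_l$ and let $X'$ be a further independent standard exponential variable. Weighting by $X_j$ turns the law of $X_j$ into that of $X_j+X'$, so
$$\mathbb E[X_jf(W)]=\mathbb Ef(W+t_jX'). \tag{16}$$

Third, suppose that $t_1=\max_jt_j\to\infty$. Then
$$\liminf\kappa_1\ge\frac q{q-1},\qquad\text{and}\qquad\kappa_1\to\infty\ \text{ if }t_j/t_1\to0\text{ for all }j\ne1. \tag{17}$$
The second case includes $q=1$.

To prove (17), pass to a subsequence with $t_j/t_1\to r_j$ and put $V(X)=\sum_jr_jX_j$. Since $t_1X_1d\le1$, dominated convergence and Fatou's lemma give
$$\liminf\kappa_1\ge\frac{\mathbb E[X_1/V(X)^2]}{(\mathbb E[X_1/V(X)])^2}.$$
This is infinite if $V(X)=X_1$. For $q\ge2$, write $X=\Gamma U$, where $\Gamma\sim\mathrm{Gamma}(q)$ is independent of the uniform point $U$ of the simplex. We have $\mathbb E\Gamma^{-1}=1/(q-1)$ and $\mathbb EU_1=1/q$. By Cauchy–Schwarz,
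$$\mathbb E\frac{X_1}{V(X)^2}=\frac1{q-1}\mathbb E\frac{U_1}{V(U)^2}\ge\frac q{q-1}\left(\mathbb E\frac{U_1}{V(U)}\right)^2.$$
Since $U_1/V(U)=X_1/V(X)$, this proves (17).

### 1) Equal powers

By uniqueness in (2), the quantities $t_j,y_j,\kappa_j$ do not depend on $j$. Thus
$$L(k)=H(1-y)^2+q\kappa y^2,$$
and $y$ takes every value in $[0,1)$ as $k$ varies. The same holds for $L^\circ$ with $\kappa=1$, so (15) gives $1/L_\star^\circ=1/H+1/q$. At a minimizer of $L$ we have $y>0$ and $\kappa>1$. Hence $L_\star>L_\star^\circ$.

For the upper bound, let $q\ge2$ and $\Gamma'\sim\mathrm{Gamma}(q+1)$. Let $F_1$ and $F_2$ be the variables $(1+t\Gamma')^{-1}$ and $1/\Gamma'$, each normalized to have mean one. By (16), $\kappa=\mathbb EF_1^2$, while $\mathbb EF_2^2=q/(q-1)$.

The ratio $F_1/F_2$ increases with $\Gamma'$. So the centered variable $F_1-F_2$ changes sign once, from negative to positive. Since $F_1+F_2$ decreases with $\Gamma'$, we get $\mathbb E[(F_1-F_2)(F_1+F_2)]\le0$. Thus $\kappa\le q/(q-1)$, and (15) gives
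$$\frac1{L_\star}\ge\frac1H+\frac{q-1}{q^2}=\frac1{L_\star^\circ}-\frac1{q^2}.$$
For $q=1$, the same inequality follows from $L_\star\le H$. Multiplying by $L_\star<q$ yields $L_\star/L_\star^\circ<1+1/q$.

For sharpness, take $H=q^2$ and $p\to\infty$, and consider the minimizers of $L$ along a subsequence. If $t$ stays bounded, then $y=1-t/p\to1$, so $\liminf L_\star\ge q$. If $t\to\infty$, then (15) and (17) give
$$\limsup\frac1{L_\star}\le\frac1{q^2}+\frac{q-1}{q^2}=\frac1q.$$
Hence $L_\star\to q$, whereas $L_\star^\circ=q^2/(q+1)$. This proves (i).

### 2) Arbitrary powers

Minimizing each term of $L^\circ$ separately gives
$$L_\star^\circ\ge\sum_j\frac{h_j}{1+h_j}\ge\frac H{1+H}.$$
Since $L_\star<\min(H,q)$, the ratio is smaller than $q+1$. Sharpness for $q=1$ is contained in (i).

For $q=2$, take $(h_1,h_2)=(2,0)$ and $(p_1,p_2)=(p^2,p)$, with $p\to\infty$. Then $L_\star^\circ\le L^\circ(2/p^2)\to2/3$.

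By (16), $y_j=k\,\mathbb E[t_j/(1+W+t_jX')]$. If $t_1<t_2$, this gives $y_1\le y_2$, and then $t_1=p_1(1-y_1)\ge p_2(1-y_2)=t_2$, a contradiction. So $t_1\ge t_2$. Along a subsequence of minimizers of $L$, one of three cases occurs.

- If $t_1/(1+t_2)\to\infty$, then $\kappa_1\to\infty$ by (17). By (15), $\liminf L_\star\ge2$.
- If $t_1\to\infty$ and $t_1=O(1+t_2)$, then $t_1=O(p)$ and $y_1\to1$. By (17), $\liminf L_\star\ge\liminf\kappa_1\ge2$.
- If $t_1$ is bounded, then $y_1,y_2\to1$, and again $\liminf L_\star\ge2$.

The ratio therefore tends to $3$, which proves (ii).

### 3) The additive bound

Let $k\ge6$. Put $\pi_0=(1+\sum_lt_l)^{-1}$, $\pi_j=\pi_0t_j$ and $V=\pi_0+\sum_j\pi_jX_j$, so that $\mathbb EV=1$. By (16) and Jensen's inequality,
$$1>y_j=k\pi_j\,\mathbb E(V+\pi_jX')^{-1}\ge\frac{k\pi_j}{1+\pi_j}.$$
Hence $u_j:=(k-1)\pi_j<1$, and then $y_j\ge u_j$. Set $k'=(k-1)\pi_0$. Since $u_j=k'p_j(1-y_j)$, we deduce
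$$u_j\le y_j^\circ(k')\le y_j,\qquad\sum_ju_j^2\le k-1. \tag{18}$$

Because $\pi_j\le1/(k-1)$ for $j\ge1$, concavity of the logarithm gives $\mathbb Ee^{-zV}\le(1+z/(k-1))^{-(k-1)}$ for $z\ge0$. Integrating against $z\,dz$, we get $\mathbb EV^{-2}\le(k-1)^2/((k-2)(k-3))$. Therefore
$$\kappa_jy_j^2=k^2\pi_j^2\,\mathbb E(V+\pi_jX')^{-2}\le F(k)u_j^2,\qquad F(k)=\frac{k^2}{(k-2)(k-3)}.$$

Let $k^\circ$ minimize $L^\circ$. If $k'\ge k^\circ$ at $k=6$, then (18) gives
$$L(6)\le L_\star^\circ+5F(6)=L_\star^\circ+15.$$
Otherwise, since $k'$ is continuous in $k$ and tends to infinity, some $k>6$ has $k'=k^\circ$. For this $k$, (18) gives
$$L(k)\le L_\star^\circ+(F(k)-1)(k-1)=L_\star^\circ+\frac{(5k-6)(k-1)}{(k-2)(k-3)}\le L_\star^\circ+10.$$
This proves (iii). ∎
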